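# Nearly Tight Approximation Bounds for Storage Allocation with Split Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dynamic storage allocation with split tasks ($t$-DSA). An instance consists of a path and $n$ tasks, each of which has a demand and uses at most $t$ subpaths. Every task must receive one contiguous range of storage, the same on all of its edges, and the goal is to minimize the height of the packing. For $t=1$ the optimum is known to be at most three times the maximum load. We show that a second subpath changes the problem, and we determine the new approximability almost exactly. For every constant $t$ we give a deterministic polynomial time algorithm whose height is $O(\log\log n)$ times the load. Already for $t=2$, no constant ratio is achievable unless $\mathrm P=\mathrm{NP}$, and no ratio $(\log\log n)^{1-\varepsilon}$, with constant $\varepsilon>0$, is achievable unless NP has quasi-polynomial time algorithms. Unconditionally, the optimum for $t=2$ can exceed the load by a factor of $\Omega(\log\log n/\log\log\log n)$. The approximation and hardness bounds also hold for packing all tasks under the smallest multiple of a non-uniform capacity vector, and for spectrum assignment in meshes along given routes with a constant number (at least two) of bends.

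**Keywords** Approximation algorithms · Hardness of approximation · Multiple-interval graphs · Spectrum assignment · Storage allocation

## 1 Introduction

An instance of DYNAMIC STORAGE ALLOCATION WITH SPLIT TASKS ($t$-DSA) consists of a path $P=(V,E)$ with $m$ edges and a set $J$ of $n$ tasks. Task $j$ has a demand $d_j>0$ and *uses* a nonempty set of edges $I_j$. This set is the union of at most $t$ edge-disjoint subpaths, called the *intervals* of $j$. Two tasks *conflict* if they use a common edge. An *allocation* is a function $h:J\to\mathbb R_{\ge0}$ such that conflicting tasks have disjoint ranges $[h(j),h(j)+d_j)$. Its *height* is $\max_j(h(j)+d_j)$, and the minimum height is denoted by $\mathrm{OPT}(J)$.

The *load* of an edge is the total demand of the tasks that use it. We write $\mathrm{LOAD}(J)$ for the maximum load and $D$ for the maximum demand. Clearly $\mathrm{OPT}(J)\ge\mathrm{LOAD}(J)$, and the ratio between the two is the price paid for contiguity.

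The case $t=1$ is the classical DSA problem. Split tasks appear in the same applications. A buffer may be dead for part of a program and still have to keep its address. A connection in a mesh network needs the same band of frequencies on each straight segment of its route. A job may need two blocks of processors at the same time.

Algorithms for storage allocation often control the load first and then convert the result into a contiguous packing. Bar-Yehuda, Beder and Rawitz [1] treat small tasks in this way in their algorithm for the STORAGE ALLOCATION PROBLEM (SAP), where edges have capacities and a maximum weight set of tasks is to be packed. They also handle rings. Cutting a ring at an edge produces tasks with two intervals, but these are harmless because they all used the cut edge. We ask what happens when the two intervals are arbitrary. Does the conversion still cost only a constant factor, and if not, can an algorithm avoid the loss by comparing itself directly with the optimum?

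### 1.1 Related Work

Kierstead [13] gave the first constant factor approximation algorithm for DSA. Gergov [9] obtained height $3\,\mathrm{LOAD}$. Buchsbaum et al. [6] obtained height $(1+O((D/\mathrm{LOAD})^{1/7}))\,\mathrm{LOAD}$, as well as a $(2+\varepsilon)$-approximation. For SAP, the ratio $9+\varepsilon$ of [1] was improved to $2+\varepsilon$ by Mömke and Wiese [14], who later went below 2 for uniform capacities [15]. The paper [1] also proposes an extended version of DSA, in which all tasks must be packed under the smallest possible multiple of a capacity vector.

Gyárfás [10] showed that $t$-interval graphs with clique number $\omega$ are $O(t\omega)$-colorable. Bar-Yehuda et al. [2] gave a $2t$-approximation for maximum weight independent set in these graphs. Bar-Yehuda and Rawitz [3] gave a $6t$-approximation for selecting split tasks with demands when contiguity is not required. In all of these problems a constant number of intervals costs only a constant factor.

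For $t$-DSA, coloring each demand class separately gives ratio $O(t\log n)$. Since 2-DSA contains edge coloring, a ratio below $4/3$ is NP-hard [11]. To our knowledge, neither a sublogarithmic ratio nor super-constant hardness was known for any constant $t\ge2$.

Contiguous allocation in networks has been studied as call scheduling [8] and as spectrum assignment [5]. Lower bounds for online allocation go back to Robson [17]. Splitting a task along the path is different from fragmenting a request in memory, for which see Bender et al. [4].

### 1.2 Our Contribution

Both questions have negative answers, the second under standard complexity assumptions. For every constant $t\ge2$ we obtain ratio $O(\log\log n)$, and we show that the exponent of $\log\log n$ cannot be lowered unless NP has quasi-polynomial time algorithms.

The main part of the algorithm packs all tasks of demand at most $\mathrm{LOAD}/\mathrm{polylog}\,n$ in height $O(\mathrm{LOAD})$. We enlarge the intervals so that few distinct ones pass through an edge, and then sample tasks in a correlated way. In the sample, each task conflicts with only a small total demand, so a greedy algorithm packs the sample in a thin strip. Removing strips repeatedly lowers the load at the right rate. The enlargement step is related to the grouping of jobs in [6].

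The lower bounds come from a construction that turns a hypergraph into a 2-DSA instance. If the hypergraph has large chromatic number, then in every low allocation some light set of small tasks blocks a large part of the storage, and the blocked part grows from one demand scale to the next. If the hypergraph has a coloring that spreads each hyperedge over many colors, then the blocking can be confined. Wasting storage with a few small survivors is Robson's idea [17]. A tree whose root paths and sibling sets act as constraints was used by Pach, Tardos and Tóth [16] for indecomposable coverings. What is new is that the waste is made to depend on a hard coloring problem. We take that problem from [7] and [12].

### 1.3 Paper Organization

Section 2 describes two elementary packing procedures, and Sect. 3 states the results. Small tasks are handled in Sect. 4. Section 5 presents the construction and the gap between OPT and LOAD, and Sect. 6 derives the hardness results. Non-uniform capacities and meshes are treated in Sect. 7. Section 8 lists open problems.

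## 2 Preliminaries

Logarithms are binary, $n\ge4$, and $t\ge2$ is a constant on which the $O$-notation may depend. For a function $y$ on tasks we write $y(S)=\sum_{j\in S}y_j$.

If two intervals intersect, then one contains the first (leftmost) edge of the other. Thus contracting every edge that is not the first edge of an interval preserves the conflicts and the maximum load, and we may assume $m\le tn$. Put $\ell=\lceil\log(tn)\rceil+1$, so that $2^\ell\ge2m$.

The first procedure is list scheduling.

**Lemma 1** *Suppose that each task of $S$ conflicts with other tasks of $S$ of total demand at most $\sigma$. Then an allocation of $S$ of height at most $\sigma+D$ can be computed in polynomial time.*

*Proof* Sweep upwards. At height 0, and whenever a range ends, start unplaced tasks one by one as long as some unplaced task conflicts with no task in progress. Every height below $h(j)$ is then covered by a task that conflicts with $j$, so $h(j)\le\sigma$. □

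The second applies the coloring argument of [10] to each demand class.

**Lemma 2** *Let $S\subseteq J$ have load at most $L$, and let $k$ be a positive integer. In polynomial time, the tasks of $S$ with demand greater than $2^{-k}L$ can be allocated in height $4tkL$, and all of $S$ can be allocated in height $5t\ell L$.*

*Proof* Consider the tasks with demand in $(d/2,d]$, where $d=2^{-i}L$ and $0\le i<k$. At most $\omega=2L/d$ of them use any edge. Charging each conflict to the first edge of an interval shows that any $s$ of them form at most $st(\omega-1)$ conflicting pairs. Their conflict graph is therefore $2t(\omega-1)$-degenerate, and it can be colored with $2t\omega$ colors. Giving each color a range of length $d$ takes height $4tL$.

For the second claim take $k=\ell$. The remaining tasks have total demand at most $n2^{-\ell}L\le L$, and we place them one above another. □

## 3 Statement of Results

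We begin with the algorithmic results. All our algorithms are deterministic.

**Theorem 1** *For every constant $t$ there are a constant $c$ and a polynomial time algorithm that computes an allocation of height $O(\mathrm{LOAD}(J)+D\log^c n)$ for every $t$-DSA instance.*

**Theorem 2** *For every constant $t$ there is a polynomial time algorithm that computes an allocation of height $O(\log\log n)\cdot\mathrm{LOAD}(J)$ for every $t$-DSA instance.*

*Proof* Let $L=\mathrm{LOAD}(J)$ and $k=\lceil c\log\log n\rceil$. By Lemma 2, the tasks with demand greater than $2^{-k}L$ fit in height $4tkL$. By Theorem 1, the others fit in an additional height of $O(L)$. □

The next two theorems show that little more is possible, whether the benchmark is the load or the optimum.

**Theorem 3** *For infinitely many $n$ there is a 2-DSA instance with $n$ tasks and*
$$\mathrm{OPT}(J)=\Omega\!\left(\frac{\log\log n}{\log\log\log n}\right)\cdot\mathrm{LOAD}(J).$$

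**Theorem 4** *Let $\varepsilon,\delta\in(0,1)$ be constants.*

(i) *Unless $\mathrm P=\mathrm{NP}$, 2-DSA has no polynomial time constant factor approximation algorithm.*

(ii) *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, 2-DSA has no polynomial time $(\log\log n)^{1-\varepsilon}$-approximation algorithm.*

*Both statements hold even if one interval of every task is a single edge and $D\le\delta\cdot\mathrm{LOAD}(J)$.*

Theorems 1, 3 and 4 are proved in Sects. 4, 5 and 6, in this order.

## 4 Small Tasks

This section is devoted to Theorem 1. We use the parameters
$$\kappa=\frac1{12t^2},\qquad\theta_0=\ell^{-3},\qquad\theta_{i+1}=(\kappa\theta_i)^t,\qquad\pi=\theta_t .$$
The sequence $\theta_i$ is decreasing, and $1/\pi=\log^{O(1)}n$. In Sects. 4.1 and 4.2, $T\subseteq J$ is a nonempty set of tasks and $L=\mathrm{LOAD}(T)$.

### 4.1 Hulls and Bundles

We first replace each interval by a larger one, called its *hull*. Many intervals may have the same hull. For a hull $Y$, let $w(Y)$ be the total demand of the tasks that have an interval with hull $Y$.

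**Lemma 3** *Hulls for the intervals of $T$ can be computed in polynomial time so that every edge $e$ lies in at most $\ell^3$ distinct hulls and $\sum_{Y\ni e}w(Y)\le2L$.*

*Proof* Assign to $P$ the intervals that contain its middle edge, and recurse on the two sides of that edge. Every edge lies in at most $\ell$ subpaths of the recursion.

The intervals assigned to one subpath have total demand at most $L$. Sort them by their first edges, from left to right. If the total demand up to and including an interval is $x$, put the interval in group $\lceil\ell x/L\rceil$. There are at most $\ell$ groups, and the members of a group other than the first have total demand below $L/\ell$. Extend every interval leftwards to the start of the first member of its group. Any given edge is added to members of at most one group. Treat the right ends symmetrically.

The subpath now has at most $\ell^2$ distinct hulls, all contained in it. An edge lies on only one side of the middle edge, so it gains load at most $L/\ell$. Summing over the subpaths that contain $e$ proves both claims. □

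We would like to activate hulls independently at random and keep the tasks whose hulls are all active. This fails if two hulls occur together in many tasks, so we tie such hulls together.

A *bundle* $B$ is a set of hulls with a *rate* $p(B)$. Every task *owns* a collection of bundles that partitions its hulls. Bundles created at different moments are regarded as different, even if they consist of the same hulls.

**Algorithm 1: Bundle$(T)$**

1. For each hull $Y$, create the bundle $\{Y\}$ with rate $w(Y)/L+\theta_0$. It is owned by all tasks that have hull $Y$. Set $T_0\leftarrow T$ and $T_1,\dots,T_{t-1}\leftarrow\emptyset$.
2. For $i=0,\dots,t-2$, repeat the following as long as there are bundles $B\ne B'$ such that the set $W$ of tasks in $T_i$ owning both satisfies $d(W)\ge\theta_{i+1}L$:
   - create the bundle $B\cup B'$ with rate $d(W)/L$;
   - let the tasks of $W$ own it in place of $B$ and $B'$;
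   - move $W$ from $T_i$ to $T_{i+1}$.

Each task moves fewer than $t$ times, so the running time is polynomial.

**Lemma 4** *When Algorithm **Bundle** terminates, the following hold for all $0\le i<t$.*

(a) *The owners of a bundle $B$ have total demand at most $p(B)L$.*

(b) *Every bundle owned by a task of $T_i$ has rate at least $\theta_i$.*

(c) *For any two distinct bundles, the tasks of $T_i$ that own both have total demand at most $\theta_{i+1}L$.*

(d) *For every edge $e$, the bundles that have a hull containing $e$ have total rate at most $3t$.*

*Proof* Property (a) holds when a bundle is created, and a bundle never gains owners afterwards. A bundle owned by a task of $T_i$ is either initial or was created in an iteration $i'<i$, which gives (b). Property (c) is the stopping condition when $i\le t-2$, and a task of $T_{t-1}$ owns only one bundle.

For (d), the initial bundles contribute at most 3 by Lemma 3. In each iteration of the outer loop, a task $j$ contributes $d_j/L$ to at most one new bundle, and that bundle consists of hulls of $j$. By Lemma 3 again, each iteration adds at most 2. □

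### 4.2 Finding a Strip

**Lemma 5** *Given profits $y_j\ge0$, one can find in polynomial time a set $S\subseteq T$ with $y(S)\ge\frac{\pi}{2t}y(T)$, together with an allocation of $S$ of height at most $52t^3\pi L+D$.*

*Proof* Run Algorithm **Bundle** and choose $i$ with $y(T_i)\ge y(T)/t$. *Activate* each bundle $B$ independently with probability $\kappa p(B)$, which is at most 1 by (d). Let $\eta_B$ be the indicator of this event.

For $j\in T_i$, let $P_j$ be the probability that all bundles of $j$ are active. By (b), $P_j\ge(\kappa\theta_i)^t=\theta_{i+1}\ge\pi$. Toss for $j$ an independent coin that succeeds with probability $\pi/P_j$. Let $\xi_j=1$ if the coin succeeds and all bundles of $j$ are active, and let $\xi_j=0$ otherwise. Then $\mathbb E[\xi_j]=\pi$.

Let $\mathcal R_j$ be the set of bundles that $j$ does not own and that have a hull containing the first edge of a hull of $j$. These bundles are independent of $\xi_j$, so (d) gives
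$$\mathbb E\Big[\sum_{B\in\mathcal R_j}\eta_B\ \Big|\ \xi_j=1\Big]\le t\cdot3t\kappa=\frac14 .\tag{1}$$

Let $N_j$ be the set of other tasks of $T_i$ that share a bundle with $j$, and condition on $\xi_j=1$. A task $j'$ that shares exactly one bundle $B$ with $j$ has $\xi_{j'}=1$ with probability $\pi/(\kappa p(B))$. By (a), these tasks contribute an expected demand of at most $\pi L/\kappa$ for each $B$. The tasks that share two or more bundles with $j$ have total demand at most $t^2\theta_{i+1}L$ by (c), and their coins succeed with probability at most $\pi/\theta_{i+1}$. Setting $\sigma=52t^3\pi L$, we get
$$\mathbb E\Big[\sum_{j'\in N_j}d_{j'}\xi_{j'}\ \Big|\ \xi_j=1\Big]\le12t^3\pi L+t^2\pi L\le\frac\sigma4 .\tag{2}$$

Define
$$Z=\sum_{j\in T_i}y_j\,\xi_j\Big(1-\sum_{B\in\mathcal R_j}\eta_B-\frac1\sigma\sum_{j'\in N_j}d_{j'}\xi_{j'}\Big).$$
By (1) and (2), $\mathbb E[Z]\ge\pi y(T_i)/2$. The variable $Z$ is a sum of polynomially many monomials in independent bits. Hence the method of conditional expectations finds an outcome with $Z\ge\mathbb E[Z]$ in polynomial time. Let $S$ consist of the tasks whose term is positive in this outcome. Each term is at most $y_j$, so $y(S)\ge Z\ge\frac\pi{2t}y(T)$.

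For $j\in S$, no bundle of $\mathcal R_j$ is active and $d(N_j\cap S)<\sigma$. Suppose that $j,j'\in S$ conflict. Without loss of generality, a hull of $j'$ contains the first edge of a hull of $j$. The bundle of $j'$ containing that hull is active, so it is not in $\mathcal R_j$, and therefore $j$ owns it. Thus conflicting tasks of $S$ always share a bundle, and Lemma 1 applies. □

### 4.3 Stacking the Strips

We choose the profits so that every strip relieves the most heavily loaded edges. Below, $L_e$ is the load of the current set $T$ on $e$, and $L=\max_eL_e$. An edge is *heavy* if $L_e\ge L/2$.

**Algorithm 2: Peel$(J)$**

1. Set $T\leftarrow J$.
2. While $L\ge D/\pi$:
   - set $y_j\leftarrow d_j\sum_{e\in I_j,\ e\text{ heavy}}L_e^{\ell-1}$ for all $j\in T$;
   - compute $S$ and its allocation by Lemma 5;
   - place $S$ above the previous strips, and set $T\leftarrow T\setminus S$.
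3. Allocate $T$ by Lemma 2 and place it on top.

*Proof of Theorem 1* Consider one iteration, and let $\Phi=\sum_eL_e^\ell$. Since $2^\ell\ge2m$, we have $L\le\Phi^{1/\ell}\le2L$. The edges that are not heavy contribute at most $m(L/2)^\ell\le\Phi/2$ to $\Phi$. Hence $y(T)\ge\Phi/2$ and $y(S)\ge\pi\Phi/(4t)$. In particular $S\ne\emptyset$, so there are at most $n$ iterations.

Since $D\le\pi L$, the strip has height at most $53t^3\pi L$. This is at most $L/(2\ell)$, because $\pi\le(\kappa\theta_0)^2$. So the load $x_e$ of $S$ on a heavy edge satisfies $x_e\le L_e/\ell$. For $0\le u\le1/\ell$ we have $(1-u)^\ell\le1-\ell u/2$. The new value of $\Phi$ is therefore at most
$$\Phi-\frac\ell2\sum_{e\text{ heavy}}x_eL_e^{\ell-1}=\Phi-\frac\ell2y(S)\le\Big(1-\frac{\ell\pi}{8t}\Big)\Phi\le\Big(1-\frac{\pi}{8t}\Big)^{\ell}\Phi .$$
Thus $\Phi^{1/\ell}$ drops by at least $\pi L/(8t)$, and the height of the strip is at most $424t^4$ times this drop. All strips together have height at most $848t^4\,\mathrm{LOAD}(J)$. The last step adds at most $5t\ell D/\pi=D\log^{O(1)}n$. □

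## 5 Forcing Fragmentation

We now turn hypergraphs into 2-DSA instances. A hypergraph is *$Q$-colorable* if its vertices can be colored with $Q$ colors so that no hyperedge is monochromatic. It is *$(g,r)$-spread* if its vertices can be colored with $g$ colors so that no color occurs more than $r$ times in a hyperedge.

Fix a $q$-uniform hypergraph $G=(X,F)$ with $q\ge1$ and $F\ne\emptyset$, and an integer $H\ge q$. Let
$$K=2H+1,\qquad\lambda=2q^3HK,\qquad M=\lambda^K=(2H)^{O(H)} .$$

**Lemma 6** *One can construct a 2-DSA instance $J(G,H)$, in time polynomial in its size and that of $G$, with the following properties.*

(i) *The load is 2, the maximum demand is $2/\lambda$, and one interval of every task is a single edge. The number $n$ of tasks satisfies $\log n\le(2H)^{O(H)}\log(2|F|)$.*

(ii) *If $G$ is not $q2^M$-colorable, then $\mathrm{OPT}>H$.*

(iii) *If $G$ is $(g,r)$-spread, then $\mathrm{OPT}\le8+4Ku/q$, where $u=r\lceil\log(8grq)\rceil$.*

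The next three subsections prove the three parts.

### 5.1 The Construction

The tasks are the non-root nodes of a rooted tree, and they are also partitioned into *batches*. Two tasks are to conflict exactly when one is an ancestor of the other or they belong to the same batch.

Two intervals per task suffice for this. The first extends from the task's entry time to its exit time in a depth first search of the tree. The second is a single edge reserved for its batch, in a separate part of $P$. The load is the largest total demand of a batch or of a root path.

There are $K$ *scales*. Put $s_i=\lambda^{i-K-1}$ for $1\le i\le K+1$, so that $s_1=1/M$ and $s_{K+1}=1$. A task of scale $i\le K$ has demand $2s_i$ and carries a *label* from $X$.

**Sessions.** Let $f\in F$, and let $(v_x)_{x\in f}$ be existing nodes, not necessarily distinct. A *session* of scale $i$ with $R$ rounds from $(v_x)_{x\in f}$ is built as follows.

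1. For each $x\in f$, give $v_x$ exactly $1/(qs_i)$ new children of scale $i$, labeled $x$. These $1/s_i$ tasks form one batch.
2. If $R>1$, then for each task $j$ of this batch build a session with $R-1$ rounds. It starts from the tuple in which $v_x$ is replaced by $j$, where $x$ is the label of $j$.

**Gadgets.** Let $R_i=qH/s_{i+1}+1$. A *gadget* of scale $i$ at a node $z$ is built in $q$ levels. Start with $V_0(x)=\{z\}$ for all $x\in X$. At level $k=1,\dots,q$, build a session of scale $i$ with $R_i$ rounds for every $f\in F$ and every tuple $(v_x)_{x\in f}$ with $v_x\in V_{k-1}(x)$. Obtain $V_k(x)$ by adding the new tasks labeled $x$ to $V_{k-1}(x)$.

The instance has a gadget of scale 1 at the root, and a gadget of scale $i+1$ at every task of scale $i<K$.

*Proof of Lemma 6(i)* The tasks of one gadget that lie on a common root path all have the same label. Their number is at most
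$$qR_i\le\frac{2q^2H}{\lambda s_i}=\frac1{qKs_i}.\tag{3}$$
Hence a root path has total demand at most $2/q$. Every batch has total demand 2, so the load is 2.

By (3), $R_i\le M$, so a session has at most $2M^M$ tasks. If a gadget has $\nu$ nodes before some level, including $z$, then it has at most $3|F|M^M\nu^q$ nodes after that level. A complete gadget therefore has at most $(3|F|M^M)^{q^q}$ nodes. It follows that $\log n\le Kq^q\log(3|F|M^M)$, which gives the stated bound. □

### 5.2 Hypergraphs with Large Chromatic Number

Assume that $G$ is not $q2^M$-colorable, and suppose that there is an allocation of height at most $H$.

An *$i$-cell* is a range $[as_i,(a+1)s_i)\subseteq[0,H)$ with $a$ an integer. The range of a task of scale $i$ has length $2s_i$, so it contains an $i$-cell. Fix one such cell and call it the *core* of the task. For a node $v$, let $U_i(v)$ be the union of the $i$-cells that meet the core of some task on the path from the root to $v$, including $v$. We write $|\cdot|$ for the measure of such a set.

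**Lemma 7** *A gadget of scale $i$ at $z$ contains a task $v$ with $|U_{i+1}(v)|\ge|U_i(z)|+\frac12$.*

*Proof* For a node $v$ of the gadget, including $z$, put
$$\Lambda(v)=U_{i+1}(v)\setminus U_i(z).$$
Since $U_i(z)\subseteq U_{i+1}(v)$, we need a task with $|\Lambda(v)|\ge\frac12$. The set $\Lambda(v)$ can only grow as $v$ moves down the tree. It takes at most $2^M$ values, because there are $H/s_{i+1}\le M$ cells of index $i+1$. Also, the core of every task of the gadget is disjoint from $U_i(z)$, since otherwise it would meet the core of an ancestor.

We first analyze one session with $R_i$ rounds, by walking through it. Suppose that the current tuple is $(v_x)_{x\in f}$ and the current batch has a task $j$, labeled $x$, whose core is not contained in $U_{i+1}(v_x)$. Then move to the subsession of $j$. This adds a cell to one of the $q$ sets $U_{i+1}(v_x)$, so it can happen at most $qH/s_{i+1}=R_i-1$ times. The walk therefore reaches a batch with no such task. Let $(v'_x)_{x\in f}$ be the tuple at that point. The cores of this batch are pairwise disjoint, have total measure 1, and lie in the sets $\Lambda(v'_x)$. Thus
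$$\Big|\bigcup_{x\in f}\Lambda(v'_x)\Big|\ge1 .\tag{4}$$

Now suppose that $|\Lambda(v)|<\frac12$ for all tasks of the gadget, and hence also for $z$. For $x\in X$, let $k(x)$ be the largest $k$ such that some $v\in V_k(x)$ has $|\Lambda(v)|\ge k/(2q)$. Let $v_x$ be such a node. Then $0\le k(x)\le q-1$.

Color $x$ by the pair $(k(x),\Lambda(v_x))$. This uses at most $q2^M$ colors, so some hyperedge $f$ is monochromatic, say with color $(k,\Lambda)$. Level $k+1$ contains a session from $(v_x)_{x\in f}$. The walk through it ends at nodes $v'_x\in V_{k+1}(x)$ with $\Lambda(v'_x)\supseteq\Lambda$. Since $|\Lambda|<\frac12$, inequality (4) gives an $x\in f$ with
$$|\Lambda(v'_x)|\ge|\Lambda|+\frac1{2q}\ge\frac{k+1}{2q}.$$
This contradicts the choice of $k(x)$. □

*Proof of Lemma 6(ii)* Apply Lemma 7 $K$ times, starting at the root. We reach a task $v$ with $|U_{K+1}(v)|\ge K/2>H$. This is impossible, since $U_{K+1}(v)\subseteq[0,H)$. □

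The gap between the optimum and the load follows from the smallest possible hypergraph.

*Proof of Theorem 3* Let $G$ have one vertex and one hyperedge, of size $q=1$. This hyperedge is monochromatic under every coloring. By parts (i) and (ii) of Lemma 6, $J(G,H)$ has load 2, optimum greater than $H$, and $\log\log n=O(H\log 2H)$. Letting $H$ grow proves the theorem. □

### 5.3 Spread Hypergraphs

We first give each vertex a short list of storage slots. The proof is the usual probabilistic construction of a concentrator.

**Lemma 8** *If $G$ is $(g,r)$-spread, then there are lists $A_x\subseteq\{1,\dots,2q\}$ with $|A_x|\le u$, for $x\in X$, such that the lists of the vertices of every hyperedge have distinct representatives.*

*Proof* Let $\Delta=\lceil\log(8grq)\rceil$. Create $r$ copies of each color, and let each copy choose $\Delta$ elements of $\{1,\dots,2q\}$ uniformly and independently. For $1\le k\le q$, the probability that some $k$ copies make all their choices within some $k$ elements is at most
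$$(gr)^k(2q)^k2^{-\Delta k}\le4^{-k}.$$
These bounds sum to less than 1. By Hall's theorem, there is an outcome in which any $q$ copies have distinct representatives. Let $A_x$ consist of all elements chosen by copies of the color of $x$. The vertices of a hyperedge can be mapped to distinct copies of their colors, and the lemma follows. □

*Proof of Lemma 6(iii)* Divide the storage into $2q+Ku$ *slots* of length $4/q$. We place the gadgets from the root downwards, so that the tasks with a given label in a given gadget occupy at most $u$ slots.

Consider a gadget of scale $i$ at $z$. The path from the root to $z$ meets fewer than $K$ gadgets, with one label in each, so its tasks occupy at most $Ku$ slots. Choose $2q$ other slots and number them $1,\dots,2q$. Divide each of them into $2/(qs_i)$ positions of length $2s_i$.

Place the batches of the gadget in order of creation. For a batch built from the hyperedge $f$, take distinct representatives $a_x\in A_x$, $x\in f$. The $1/(qs_i)$ tasks labeled $x$ are siblings. By (3), their ancestors in the gadget occupy at most $1/(qs_i)$ positions. We can therefore give them distinct positions in slot $a_x$ that no ancestor uses.

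Every task is now disjoint from its ancestors and from the rest of its batch. Tasks labeled $x$ use only slots from $A_x$, as required. The height is at most $(2q+Ku)\cdot4/q$. □

## 6 Hardness of Approximation

To prove Theorem 4 we need hypergraphs that are either well spread or have large chromatic number. We derive them from two known results.

**Theorem 5** (Dinur, Regev and Smyth [7]) *For every constant $Q\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that are 2-colorable from those that are not $Q$-colorable.*

**Theorem 6** (Khot and Saket [12]) *There are a constant $\gamma>0$ and a reduction, running in time $2^{(\log N)^{O(1)}}$, that maps a 3SAT formula of size $N$ to a 12-uniform hypergraph. The hypergraph is 2-colorable if the formula is satisfiable, and otherwise it is not $2^{(\log N)^\gamma}$-colorable.*

By padding the formula, the bound $2^{(\log N)^\gamma}$ can be replaced by any prescribed $Q$. The running time becomes $2^{(\log NQ)^{O(1)}}$.

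A 2-colorable 12-uniform hypergraph is only $(2,11)$-spread. The next lemma enlarges the hyperedges while keeping the number 11.

**Lemma 9** *For every constant $a\ge12$ there is a constant $g$ with the following property. Given a formula of size $N$ and an integer $Q$, one can construct an $a$-uniform hypergraph in time $2^{(\log NQ)^{O(1)}}$. It is $(g,11)$-spread if the formula is satisfiable, and otherwise it is not $Q$-colorable.*

*Proof* Let $k=\binom a{12}$. Use Theorem 6 to construct hypergraphs $G_i=(X_i,F_i)$ for $i=1,\dots,k$, with color bounds
$$Q_i=Q\,|F_1|\cdots|F_{i-1}| .$$
We may assume that each $F_i$ is nonempty. The new vertex set is $X_1\times\dots\times X_k$. A set of $a$ vertices is a hyperedge if every 12 of them project onto a hyperedge of $G_i$ in some coordinate $i$. Since $a$ and $k$ are constants, the time bound holds.

If the formula is satisfiable, color each vertex by the vector of colors that its coordinates receive in proper 2-colorings of the $G_i$. No 12 vertices of a hyperedge receive the same vector, so we can take $g=2^k$.

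Suppose that the formula is unsatisfiable. We claim that every $Q$-coloring of $X_1\times\dots\times X_i$ has a monochromatic *box* $f_1\times\dots\times f_i$ of hyperedges. This is clear for $i=1$. For $i>1$, each $x\in X_i$ determines a coloring of the first $i-1$ coordinates, which has a monochromatic box by induction. Color $x$ by this box and its color. At most $Q_i$ colors are used, so some $f_i\in F_i$ is monochromatic, and the claim follows.

It remains to find a hyperedge inside a box $f_1\times\dots\times f_k$. Identify the coordinates with the 12-element subsets of $\{1,\dots,a\}$. Choose points $x^1,\dots,x^a$ of the box so that, in each coordinate $i$, the 12 points indexed by the corresponding subset take all 12 values of $f_i$. These points are distinct and form a hyperedge. □

To make the hyperedges grow further we use lexicographic powers. For an $a$-uniform hypergraph $G=(X,F)$, let $G^1=G$. The hypergraph $G^p$ has vertex set $X^p$. Its hyperedges are the sets $\bigcup_{x\in f}\{x\}\times f_x$, where $f\in F$ and each $f_x$ is a hyperedge of $G^{p-1}$. It is $a^p$-uniform and can be constructed in time $|X|^{O(pa^p)}$.

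**Lemma 10** *If $G$ is $(g,r)$-spread, then $G^p$ is $(g^p,r^p)$-spread. If $G$ is not $Q$-colorable, then neither is $G^p$.*

*Proof* Both claims follow by induction on $p$. For the first, color each tuple by its vector of colors. In a hyperedge, a given vector occurs with at most $r$ first coordinates, and at most $r^{p-1}$ times with each of them.

For the second, take a $Q$-coloring of $X^p$. For each $x$ there is a hyperedge $f_x$ of $G^{p-1}$ such that $\{x\}\times f_x$ is monochromatic. Give $x$ that color. A monochromatic $f\in F$ now yields a monochromatic hyperedge of $G^p$. □

*Proof of Theorem 4* We apply Lemma 6 to a $q$-uniform hypergraph with $H=q$. Then $K\le3q$, so the two cases of the lemma are
$$\mathrm{OPT}\le8+12u\le20u\qquad\text{and}\qquad\mathrm{OPT}>q .$$
An algorithm with ratio at most $q/(20u)$ distinguishes between them. Moreover, $D/\mathrm{LOAD}=1/\lambda\le\delta$ once $q$ is large.

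(i) Fix a constant $p$, and let $q=3^p$ and $Q=q2^M$. Take $G$ from Theorem 5 and construct $J(G^p,q)$. All parameters are constants, so this takes polynomial time. If $G$ is not $Q$-colorable, then neither is $G^p$. If $G$ is 2-colorable, then $G^p$ is $(2^p,2^p)$-spread, and $u=O(p2^p)$. Hence $q/(20u)=\Omega((3/2)^p/p)$, which exceeds any given constant when $p$ is large.

(ii) Fix an integer $a\ge11^{4/\varepsilon}$. Given a formula of large size $N$, let $q=a^p$ be the largest power of $a$ that is at most $(\log\log N)^{1-\varepsilon/4}$. Since $q\log q=o(\log\log N)$, both $M$ and the factor $(2H)^{O(H)}$ in Lemma 6(i) are at most $\log N$. In particular, $Q=q2^M\le qN$.

Take $G$ from Lemma 9 and construct $J(G^p,q)$. Each of the three steps takes time $2^{(\log N)^{O(1)}}$, so $\log\log n=O(\log\log N)$. If the formula is unsatisfiable, then $G^p$ is not $Q$-colorable. If it is satisfiable, then $G^p$ is $(g^p,11^p)$-spread, and $u=O(q^{\varepsilon/4}\log q)$. Therefore
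$$\frac q{20u}=\Omega\!\left(\frac{(\log\log N)^{1-\varepsilon/2}}{\log\log\log N}\right).$$
For large $N$ this exceeds $(\log\log n)^{1-\varepsilon}$. A polynomial time algorithm with that ratio would thus decide 3SAT in quasi-polynomial time. □

## 7 Non-uniform Capacities and Mesh Networks

Suppose that each edge has a capacity $c_e>0$, and let $b(j)=\min_{e\in I_j}c_e$. In the extended version of DSA proposed in [1], the goal is to minimize $\rho$ subject to $h(j)+d_j\le\rho\,b(j)$ for all tasks. The strip stacking method of [1] reduces this problem to the uniform one.

**Corollary 1** *For every constant $t\ge2$, extended $t$-DSA has a polynomial time $O(\log\log n)$-approximation algorithm, and the hardness bounds of Theorem 4 apply to it.*

*Proof* Hardness is the case of uniform capacities. For the algorithm, let
$$J_i=\{j:2^i\le b(j)<2^{i+1}\},\qquad\mu=\max_i\frac{\mathrm{LOAD}(J_i)}{2^{i+1}} .$$
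A solution with coefficient $\rho$ packs $J_i$ below $\rho2^{i+1}$, so $\rho\ge\mu$. By Theorem 2 we can allocate each nonempty $J_i$ in height $\alpha\mu2^{i+1}$, where $\alpha=O(\log\log n)$. Lift this allocation by $\alpha\mu2^{i+1}$. The resulting strips are disjoint, and every $j\in J_i$ ends at height at most $\alpha\mu2^{i+2}\le4\alpha\mu\,b(j)$. □

In SPECTRUM ASSIGNMENT we are given routes in a network, each with a demand. Routes that share an edge must receive disjoint contiguous ranges, and the height is to be minimized.

**Corollary 2** *For every constant $k\ge2$, SPECTRUM ASSIGNMENT in two-dimensional meshes, with given routes of at most $k$ bends, has a polynomial time $O(\log\log n)$-approximation algorithm. The gap of Theorem 3 and the hardness bounds of Theorem 4 hold even if all routes are shortest paths with two bends.*

*Proof* Write all rows and columns of the mesh one after another on a path. A route becomes a task with at most $k+1$ intervals, and Theorem 2 applies.

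Conversely, consider $J(G,H)$. Number the entry and exit times of the tasks by $1,\dots,2n$, and number the batches by $1,2,\dots$. Route a task of batch $\beta$ along row 0 from its entry column to its exit column, then up to row $\beta$, and then right to column $2n+1$. This is a shortest path with two bends. Exit times are distinct, so no vertical edge is shared. Two routes share an edge of row 0 exactly when one task is an ancestor of the other. They share an edge of another row exactly when the tasks are in the same batch. The conflicts and the load are therefore unchanged. □

## 8 Conclusion

With one interval per task, contiguity costs a constant factor. With any constant number $t\ge2$ of intervals, its worst case cost lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$. Unless NP has quasi-polynomial time algorithms, the best polynomial time approximation ratio is $(\log\log n)^{1-o(1)}$.

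We have not determined the lower order factors in either statement. The constant in Theorem 2 is $t^{O(t)}$, and we do not know whether it can be made polynomial in $t$. Our hardness proof also requires that every task be packed, so it leaves open whether SAP with split tasks has a constant factor approximation algorithm. Finally, Corollary 2 gives no lower bound for mesh routes with a single bend.
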